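# LOCAL UNIQUENESS WITHOUT SEPARATION OF ACTIVE SETS FOR STATE-CONSTRAINED PARABOLIC CONTROL PROBLEMS AND THEIR LAVRENTIEV REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control problems for semilinear parabolic equations with bilateral pointwise control and state constraints are studied together with their Lavrentiev regularization. The space dimension is arbitrary, and the cost integrand is strongly convex in the control. Under a linearized Slater condition, a stationary point is shown to be locally unique if, for every Lagrange multiplier, the Hessian of the Lagrangian is positive on the critical cone. The active sets need not be separated, and the unregularized problem is included. If positivity holds on a certain subspace containing the cone, then every problem with a nearby regularization parameter has exactly one stationary point in a fixed neighborhood. Counterexamples show that one multiplier does not suffice for the first result and that the cone does not suffice for the second.

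**Key words.** optimal control, semilinear parabolic equation, pointwise state constraints, Lavrentiev regularization, local uniqueness, second-order conditions, nonunique multipliers

## 1. Introduction

This paper deals with the local uniqueness of solutions to semilinear parabolic control problems with pointwise bounds on the control $u$ and the state $y$. The multipliers for the state bounds are measures. The Lavrentiev type method of Meyer, Rösch and Tröltzsch [15] therefore imposes these bounds on $\lambda u+y$, with a small $\lambda>0$.

Our starting point is the main theorem of Neitzel and Tröltzsch [16, Theorem 5.18], which builds on the elliptic analysis of Alt, Griesse, Metla and Rösch [1]. For fixed $\lambda>0$, it gives local uniqueness in $L^\infty$ under two hypotheses: the Hessian of the Lagrangian is coercive in all directions, and the almost active sets of the four bounds are pairwise disjoint. The dependence of the neighborhood on $\lambda$ is not controlled. For $\lambda=0$, it is left open in [16, Section 4.1] whether local solutions can accumulate at a point of quadratic growth.

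Several related results have appeared since. For pure control constraints, Casas and Tröltzsch [8] obtained local uniqueness from positivity on the critical cone. Khanh [11] proved Lipschitz stability for a single mixed constraint without control bounds, in dimensions two and three. Krumbiegel, Neitzel and Rösch [13] transferred a second-order condition from an elliptic state-constrained problem to its regularizations, assuming unique dual variables. Sufficient conditions for parabolic problems with pure state constraints are due to Casas, de los Reyes and Tröltzsch [5] in dimension one, and to Krumbiegel and Rehberg [14] and Casas, Mateos and Rösch [6] up to dimension three; see also [4] for systems. These conditions concern strict local optimality, which does not exclude other local solutions nearby.

We work in any dimension and with any $\lambda\ge0$. Separation is replaced by a linearized Slater condition, which it implies for $\lambda>0$. Theorem 4.6 gives local uniqueness if the Hessian is positive on the critical cone for every multiplier. Uniqueness holds among all stationary points whose *states* are uniformly close to the reference state. Under positivity on a subspace, Theorem 4.7 gives existence and uniqueness in a neighborhood independent of $\lambda$. In particular, hypotheses on the unregularized problem alone cover all small $\lambda$. For $\lambda>0$ and separated active sets, quadratic growth by itself implies local uniqueness (Theorem 4.8). Without separation this fails: Section 5 shows that the accumulation considered in [16] does occur.

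Our hypotheses are modeled on the finite-dimensional theorems of Robinson [17] and Kojima [12], and the indirect argument with normalized differences follows [5, 8]. The main additional tool is an estimate in an $L^2$-space weighted by the adjoint state. It is uniform in $\lambda$ and removes the need for bounded multipliers and for restrictions on the dimension.

## 2. Semilinear parabolic problems with control and state constraints

We use the setting of [16]:

$$(P)\qquad \text{Minimize } J(y,u)=\int_Q L(x,t,y,u)\,dxdt$$

subject to

$$y_t+Ay+d(x,t,y)=u\ \text{ in }Q,\qquad y(\cdot,0)=0\ \text{ in }\Omega,\qquad \partial_Ay+\alpha y=0\ \text{ on }\Sigma,$$

$$u_a\le u\le u_b,\qquad y_a\le y\le y_b\quad\text{in }Q .$$

Here $\Omega\subset\mathbb R^N$ is a bounded domain, with $C^{1,1}$ boundary if $N>1$, $Q=\Omega\times(0,T)$, and $\Sigma=\partial\Omega\times(0,T)$. The operator $Ay=-\sum\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$. As usual, we take $0\le\alpha\in L^\infty(\Sigma)$. The bounds $u_a\le u_b$ belong to $L^\infty(Q)$, and $y_a\le y_b$ belong to $C(\bar Q)$.

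**Assumption 2.1.** *The functions $L$ and $d$ are measurable in $(x,t)$ and of class $C^2$ in the other variables. They and their derivatives up to order two are bounded and Lipschitz on bounded sets of $(y,u)$, uniformly in $(x,t)$. Moreover, $d_y\ge0$, and $L_{uu}\ge\beta_0>0$ for $y\in\mathbb R$ and $u\in[\operatorname{ess\,inf}u_a,\operatorname{ess\,sup}u_b]$.*

This assumption is in force throughout. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$ and $\|\cdot\|=\|\cdot\|_2$. Integrals without a domain are taken over $Q$, or over $\bar Q$ in the case of Radon measures. The arguments $(x,t)$ are mostly omitted. We fix a finite $r\ge2$ with $r>N/2+1$ and set

$$U_{ad}=\{u\in L^\infty(Q): u_a\le u\le u_b\},\qquad Y_{ad}=\{w\in L^\infty(Q): y_a\le w\le y_b\}.$$

For $0\le c\in L^\infty(Q)$, let $z=S_ch$ solve $z_t+Az+cz=h$ with the above initial and boundary conditions, and let $S=S_0$. We need the following known facts; see [3, 10] and [16, Theorem 2.2] for (i) and (ii), and [9] for (iii).

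**Theorem 2.2.**

(i) *$S_c$ is compact in $L^2(Q)$, and $h\ge0$ implies $S_ch\ge0$.*

(ii) *$S$ maps $L^r(Q)$ continuously into a space of Hölder continuous functions on $\bar Q$.*

(iii) *$S$ has an integral kernel that vanishes for $t<t'$ and is otherwise bounded by $C(t-t')^{-N/2}\exp(-|x-x'|^2/(C(t-t')))$.*

For bounded $c,\theta\ge0$, the equation gives

$$S_ch=S_{c+\theta}(h+\theta S_ch),\qquad S_{c+\theta}h=S_c(h-\theta S_{c+\theta}h).\tag{2.1}$$

Hence $S_c$ decreases as $c$ increases. For constant $c$ we have $S_ch=e^{-ct}S(e^{ct}h)$, so in general

$$e^{-T\|c\|_\infty}Sh\le S_ch\le Sh\qquad(h\ge0).\tag{2.2}$$

It follows that (ii) holds uniformly for bounded sets of $c$. Also, $S_c$ depends Lipschitz continuously on $c\in L^\infty(Q)$, both as an operator in $L^2(Q)$ and from $L^r(Q)$ to $C(\bar Q)$. Furthermore,

$$S(Sh)\le T\,Sh\quad(h\ge0),\qquad (S(hk))^2\le S(h^2)\,S(k^2).\tag{2.3}$$

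The first inequality follows from $t\,Sh=S(Sh+th)$. The second is the Cauchy–Schwarz inequality for the positive functionals $h\mapsto(Sh)(x,t)$.

The control-to-state map $G:L^\infty(Q)\to C(\bar Q)$ is of class $C^2$, with $G'(u)=S_{d_y(Gu)}$ and with $G''$ bounded on $U_{ad}$. Subtracting two state equations gives

$$Gv-Gu=S_{\tilde c}(v-u),\qquad \tilde c=\int_0^1d_y(Gu+s(Gv-Gu))\,ds .\tag{2.4}$$

In $U_{ad}$, weak convergence $u_n\rightharpoonup u$ in $L^r(Q)$ implies $Gu_n\to Gu$ uniformly. The converse holds because $U_{ad}$ is weakly compact and $G$ is injective. The reduced functional $f(u)=J(Gu,u)$ is weakly lower semicontinuous on $U_{ad}$ and Lipschitz there with respect to $\|\cdot\|_\infty$.

Without separation, multipliers must be sought in the Banach lattice $L^\infty(Q)^*$. It contains $L^1(Q)$ as an ideal: a functional dominated by an integrable function is itself such a function. We say that $\mu$ vanishes on a set $E$ if $\chi_E\mu=0$. The restriction of $\mu$ to $C(\bar Q)$ is a Radon measure, denoted by $\hat\mu$.

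For a Radon measure $\nu$, define $S_c^*\nu\in L^{r'}(Q)$ by $\int (S_c^*\nu)h=\int S_ch\,d\nu$, and put $S_c^*\mu=S_c^*\hat\mu$. By compactness, $S_c^*$ maps weak-* convergent sequences of measures to strongly convergent sequences in $L^{r'}(Q)$. Theorem 2.2(iii) shows that $S^*1$ is bounded. Testing with $h-\theta S_{c+\theta}h$ and using (2.1), we find

$$p=S_c^*(\nu-\theta p)\quad\Longrightarrow\quad p=S_{c+\theta}^*\nu .\tag{2.5}$$

For measurable $h\ge0$, we define $S_ch$ at every point of $\bar Q$ as the increasing limit of $S_c\min(h,n)$. For general $h$, we put $S_ch=S_ch^+-S_ch^-$ wherever $S|h|<\infty$. Monotone convergence preserves (2.2), (2.3), and the identity $\int S|h|\,d\nu=\int(S^*\nu)|h|$ for $\nu\ge0$.

**Lemma 2.3.** *Let $a\le w\le b$ in $L^\infty(Q)$. Let $\mu\in L^\infty(Q)^*$ be normal to $[a,b]$ at $w$, that is, $\langle\mu,v-w\rangle\le0$ whenever $a\le v\le b$. Then, for every $\sigma>0$, $\mu^+$ vanishes on $\{b-w\ge\sigma\}$ and $\mu^-$ vanishes on $\{w-a\ge\sigma\}$. Moreover,*

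$$-\langle\mu,v-w\rangle=\langle|\mu|,|v-w|\rangle\qquad(a\le v\le b).$$

*Proof.* We have $\langle\mu^+,b-w\rangle=\sup\{\langle\mu,k\rangle:0\le k\le b-w\}=0$, and likewise $\langle\mu^-,w-a\rangle=0$. This gives the first claim. The second follows from $(v-w)^+\le b-w$ and $(v-w)^-\le w-a$. □

## 3. Lavrentiev type regularization

For $\lambda\ge0$ we consider

$$(P_\lambda)\qquad \min f(u),\qquad u\in U^\lambda_{feas}=\{u\in U_{ad}:\lambda u+Gu\in Y_{ad}\}.$$

Thus $(P_0)$ is $(P)$.

**Definition 3.1.** *Let $u\in U^\lambda_{feas}$, $y=Gu$ and $c=d_y(y)$. For $\mu\in L^\infty(Q)^*$ set*

$$p=S_c^*(L_y(y,u)+\mu),\qquad g=L_u(y,u)+p,\qquad \eta=-g-\lambda\mu .\tag{3.1}$$

*We call $u$ a stationary point of $(P_\lambda)$ with multiplier $\mu$ if $\mu$ is normal to $Y_{ad}$ at $\lambda u+y$ and $\eta$ is normal to $U_{ad}$ at $u$.*

For $\lambda=0$ this is the usual optimality system with the measure $\hat\mu$, since positive Radon measures extend to positive functionals on $L^\infty(Q)$.

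**Lemma 3.2.** *Let $u$ be stationary for $(P_\lambda)$ with multiplier $\mu$. For $v\in U^\lambda_{feas}$ put $h=v-u$ and $\zeta=Gv-Gu$. Then*

$$f(v)-f(u)=D(v)+\frac12\int\big(a^{uu}h^2+2a^{yu}h\zeta+(a^{yy}-p\,a^d)\zeta^2\big),\tag{3.2}$$

*where*

$$D(v)=-\langle\eta,h\rangle-\langle\mu,\lambda h+\zeta\rangle=\langle|\eta|,|h|\rangle+\langle|\mu|,|\lambda h+\zeta|\rangle .$$

*Here $a^{uu}=2\int_0^1(1-s)L_{uu}(y+s\zeta,u+sh)\,ds\ge\beta_0$, and $a^{yu},a^{yy},a^d$ are the same means of $L_{yu},L_{yy},d_{yy}$.*

*Proof.* The two forms of $D$ agree by Lemma 2.3. Since $\zeta=S_c(h-\frac12a^d\zeta^2)$, we have

$$\int L_y\zeta+\langle\mu,\zeta\rangle=\int p\,\big(h-\tfrac12a^d\zeta^2\big).$$

With (3.1) this gives $\int(L_y\zeta+L_uh)=D(v)-\frac12\int p\,a^d\zeta^2$. Taylor's formula for $L$ completes the proof. □

### 3.1. Convergence of stationary points

We fix $\bar\lambda\ge0$ and $\bar u\in U^{\bar\lambda}_{feas}$, and write $\bar y=G\bar u$, $\bar c=d_y(\bar y)$ and $z_h=S_{\bar c}h$.

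**Assumption 3.3** (linearized Slater condition). *There are $u_0\in U_{ad}$ and $\rho>0$ such that*

$$y_a+4\rho\le\bar\lambda u_0+\bar y+G'(\bar u)(u_0-\bar u)\le y_b-4\rho\quad\text{a.e. in }Q.$$

Our neighborhoods are the sets

$$\mathcal U_\delta=\{u\in U_{ad}:\|Gu-\bar y\|_\infty\le\delta\}.$$

Each contains all admissible controls in some $L^1$-ball around $\bar u$. We call a pair $(\lambda,u)$ *close* if $\lambda\geq0$, $|\lambda-\bar\lambda|\le\delta_0$ and $u\in U^\lambda_{feas}\cap\mathcal U_{\delta_0}$, where $\delta_0$ is fixed in the next lemma. All constants below are independent of the close pair and of its multiplier.

**Lemma 3.4.** *Under Assumption 3.3 there are $\delta_0,\delta_1,C_1>0$ such that every close pair $(\lambda,u)$ has the following properties.*

(i) *$y_a+3\rho\le\lambda u_0+Gu+G'(u)(u_0-u)\le y_b-3\rho$.*

(ii) *If $u$ is a local solution of $(P_\lambda)$ in the sense of $L^\infty(Q)$, then it is stationary.*

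(iii) *Every multiplier of $u$ satisfies $\|\mu\|_{(L^\infty)^*}+\|p\|_{r'}\le C_1$.*

(iv) *If $\lambda'\geq 0$ and $|\lambda'-\lambda|\le\delta_1$, then $u+C_1|\lambda'-\lambda|(u_0-u)\in U^{\lambda'}_{feas}$.*

*Proof.* Let $y=Gu$, $c=d_y(y)$, $h_0=u_0-u$ and $z_0=S_ch_0$. The function $y+z_0=S_c(u_0-d(y)+cy)$ depends only on $y$, and continuously in the maximum norm. This proves (i). Property (i) is the constraint qualification of the multiplier rule [19] in $L^\infty(Q)$, which gives (ii).

Define the disjoint sets

$$B_+=\{\lambda u+y\ge y_b-\rho\},\qquad B_-=\{\lambda u+y\le y_a+\rho\}.$$

By Lemma 2.3, $\mu^\pm$ vanishes outside $B_\pm$. By (i),

$$\pm(\lambda h_0+z_0)\le-2\rho\quad\text{on }B_\pm .\tag{3.3}$$

Hence

$$2\rho\|\mu\|_{(L^\infty)^*}\le-\langle\mu,\lambda h_0+z_0\rangle=f'(u)h_0+\langle\eta,h_0\rangle\le f'(u)h_0\le C,$$

and (iii) follows.

For (iv) we argue as in [16, Lemma 4.7]. If $v=u+sh_0$ and $0\le s\le1$, then, uniformly in $Q$,

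$$\lambda'v+Gv=(1-s)(\lambda u+y)+s(\lambda u_0+y+z_0)+O(s^2+|\lambda'-\lambda|).$$

The margin $3\rho s$ absorbs the remainder if $s=C_1|\lambda'-\lambda|$, with $C_1$ large and $\delta_1$ small. □

**Lemma 3.5.** *Let Assumption 3.3 hold. Let $u_n$ be stationary for $(P_{\lambda_n})$ with multiplier $\mu_n$, where $\lambda_n\to\bar\lambda$ and $y_n=Gu_n\to\bar y$ uniformly. Then $u_n\to\bar u$ in $L^s(Q)$ for all $s<\infty$. Moreover, $\bar u$ has a multiplier $\mu$ such that, along a subsequence, $\hat\mu_n\rightharpoonup^*\hat\mu$, and $p_n\to p$, $g_n\to g$ in $L^{r'}(Q)$.*

*Proof.* Adding the two normality conditions gives

$$\int g_n(u_n-v)+\langle\mu_n,w-\lambda_nv-y_n\rangle\le0\qquad(v\in U_{ad},\ w\in Y_{ad}).\tag{3.4}$$

Take $v=\bar u$ and $w=\bar\lambda\bar u+\bar y$. Since the $\mu_n$ are bounded and $L_{uu}\ge\beta_0$,

$$\beta_0\|u_n-\bar u\|^2+\int(L_u(y_n,\bar u)+p_n)(u_n-\bar u)\le o(1).$$

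The integral tends to zero, because $\{p_n\}$ is relatively compact in $L^{r'}(Q)$ and $u_n\rightharpoonup\bar u$ in $L^r(Q)$. Thus $u_n\to\bar u$ in $L^2(Q)$, and by boundedness in every $L^s(Q)$, $s<\infty$.

Select a subsequence along which $\hat\mu_n$ converges weakly-*, and let $\mu$ be a weak-* cluster point of this subsequence in $L^\infty(Q)^*$. Then $\hat\mu$ is the limit of $\hat\mu_n$, and $p_n,g_n$ converge to the functions (3.1) belonging to $(\bar u,\mu)$. Passing to the limit in (3.4) along a subnet yields

$$\langle\eta,v-\bar u\rangle+\langle\mu,w-\bar\lambda\bar u-\bar y\rangle\le0 .$$

Choosing first $v=\bar u$ and then $w=\bar\lambda\bar u+\bar y$ gives the two normality conditions. □

## 4. Local uniqueness of stationary points

### 4.1. Weighted estimates

The difficult term in (3.2) is $\int p\,a^d\zeta^2$. In high dimensions, the bound on $\|p\|_{r'}$ does not control it by $\|h\|^2$. However, some constraint is strongly active wherever $|p|$ is large, and this lets us use $D(v)$ to control the term.

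The proof below uses two known devices: multipliers are shown to be regular by domination, as in [18], and the potentials of their positive and negative parts are treated separately, as in [7].

**Lemma 4.1.** *Let Assumption 3.3 hold, let $(\lambda,u)$ be close, and let $u$ be stationary with multiplier $\mu$. Then the weight $\omega=1+|g|$ satisfies*

$$S^*(\omega+|\mu|)\le C\omega\quad\text{a.e. in }Q,\tag{4.1}$$

$$\int\omega\,(v-u)^2\le C\big(\|v-u\|^2+D(v)\big)\qquad\text{for all } v\in U^\lambda_{feas}.\tag{4.2}$$

*Proof.* (i) *Decomposition of $\mu$.* With the notation of (3.3), let

$$E_\pm=B_\pm\cap\{\pm z_0\le-\rho\},\qquad R_\pm=B_\pm\setminus E_\pm,\qquad R=R_+\cup R_- .$$

On $R_\pm$ we have $\pm\lambda h_0<-\rho$. Hence either $R$ is a null set, or

$$\lambda\ge\lambda_*:=\rho/(1+\|u_b-u_a\|_\infty).$$

In the second case, $u-u_a\ge\rho/\lambda$ on $R_+$ and $u_b-u\ge\rho/\lambda$ on $R_-$. By Lemma 2.3, the functionals $\lambda\chi_{R_\pm}\mu$ and $\chi_{R_\pm}\eta$ have the same sign. Their sum is $-\chi_{R_\pm}g\in L^1(Q)$, so both are functions. In either case there is a function $\theta$, vanishing outside $R$, with

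$$\chi_R\mu=-\theta g,\qquad\chi_R\eta=-(\chi_R-\lambda\theta)g,\qquad0\le\theta\le1/\lambda_*,\qquad\lambda\theta\le1 .\tag{4.3}$$

Setting $\nu_\pm=\chi_{E_\pm}\mu^\pm$, we obtain $\mu=\nu_+-\nu_--\theta g$.

(ii) *Proof of (4.1).* By (2.5),

$$p=S^*_{c+\theta}(L_y-\theta L_u+\nu_+-\nu_-).$$

The nonnegative functions $\pi_\pm=S^*_{c+\theta}\nu_\pm$ therefore satisfy

$$|g-\pi_++\pi_-|\le C.\tag{4.4}$$

The Hölder norm of $z_0$ is uniformly bounded. Hence the distance between $E_+$ and $\{z_0\ge0\}$ has a uniform positive lower bound. If $k\ge0$ is bounded and vanishes outside $\{z_0\ge0\}$, Theorem 2.2(iii) gives $Sk\le C\|k\|_1$ on $E_+$. Consequently $\int\pi_+k\le\langle\nu_+,Sk\rangle\le C\|k\|_1$. The same argument applies to $\pi_-$, so

$$\pi_+\le C\ \text{ on }\{z_0\ge0\},\qquad\pi_-\le C\ \text{ on }\{z_0\le0\}.\tag{4.5}$$

In particular, $\min(\pi_+,\pi_-)\le C$. By (2.2) and (4.4), the function $\pi=S^*(\nu_++\nu_-)$ satisfies

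$$C^{-1}\omega\le1+\pi\le C\omega.$$

The dual form of (2.3) gives $S^*\pi\le T\pi$. Since $|\mu|\le\nu_++\nu_-+\omega/\lambda_*$, we conclude that

$$S^*(\omega+|\mu|)\le\pi+CS^*(1+\pi)\le C(1+\pi)\le C\omega .$$

(iii) *Proof of (4.2).* By (4.4) and (4.5) there is a uniform $K\ge1$ with $\pm g\ge-K$ on $E_\pm$. Partition $Q$ into

$$Z_0=\{|g|\le K\},\qquad Z_1=\{|g|>K,\ \lambda\theta\le\tfrac12\},\qquad Z_2=\{|g|>K,\ \lambda\theta>\tfrac12\}.$$

On $Z_1\cap E_\pm$, $g$ and $\mu$ have the same sign, so $|\eta|\ge|g|$ there. Outside $B_+\cup B_-$ we have $\eta=-g$. On $R$ we use (4.3). Together these facts give

$$\chi_{Z_1}\omega\le4|\eta|,\qquad\chi_{Z_2}\omega\le4\lambda|\mu| .$$

Let $h=v-u$, $\zeta=Gv-Gu$ and $k=h+\theta_2\zeta$, where $\theta_2=\chi_{Z_2}/\lambda$, or $\theta_2=0$ if $Z_2$ is null. Then $0\le\theta_2\le1/\lambda_*$, $\|k\|_\infty\le C$ and $\|k\|\le C\|h\|$. Hence

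$$\int\omega k^2\le(1+K)\|k\|^2+4\|k\|_\infty D(v)\le C(\|h\|^2+D(v)).$$

By (2.1) and (2.4), $\zeta=S_{\tilde c+\theta_2}k$. Thus $\zeta^2\le CS(k^2)$ by (2.3), and (4.1) gives $\int\omega\zeta^2\le C\int\omega k^2$. As $h=k-\theta_2\zeta$, estimate (4.2) follows. □

We next turn these bounds into compactness. For $\|h\|\le1$ and $m\in\mathbb N$, the set $\{|h|>m\}$ has measure at most $m^{-2}$. Theorem 2.2(ii) and (2.3) therefore give

$$\big(S_c(h\chi_{\{|h|>m\}})\big)^2\le S(\chi_{\{|h|>m\}})\,S(h^2)\le Cm^{-2/r}S(h^2)\quad\text{on }\bar Q.\tag{4.6}$$

**Lemma 4.2.** *Let $\nu_n\rightharpoonup^*\nu$ and $\tau_n\rightharpoonup^*\tau$ be Radon measures on $\bar Q$ with $|\tau_n|\le C\nu_n$, and let $0\le c_n\to c$ in $L^\infty(Q)$. Suppose that $h_n\in L^\infty(Q)$ satisfy*

$$\|h_n\|\le1,\qquad h_n\rightharpoonup h\ \text{ in }L^2(Q),\qquad\int(S^*\nu_n)h_n^2\le C .$$

*Then $z=S_ch$ belongs to $L^2(\nu)$, and the functions $z_n=S_{c_n}h_n$ satisfy*

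$$\int z_n\,d\tau_n\to\int z\,d\tau,\qquad \int z_n^2\,d\tau_n\to\int z^2\,d\tau .$$

*Proof.* It suffices to argue along subsequences. Put $h_{n,m}=h_n\chi_{\{|h_n|\le m\}}$. By a diagonal argument, we may assume that $h_{n,m}\rightharpoonup^*k_m$ in $L^\infty(Q)$ for every $m$. Then $z_{n,m}=S_{c_n}h_{n,m}$ converges uniformly to $w_m=S_ck_m$. By (2.3) and (4.6),

$$\|z_n\|_{L^2(\nu_n)}\le C,\qquad\|z_n-z_{n,m}\|_{L^2(\nu_n)}\le Cm^{-1/r}.\tag{4.7}$$

Hence $\|w_m-w_l\|_{L^2(\nu)}\le C(m^{-1/r}+l^{-1/r})$, so $w_m$ converges in $L^2(\nu)$.

To identify the limit, note that $\int(S^*\nu_n)|h_n-h_{n,m}|\le C/m$. For each $j$, $\min(S^*\nu_n,j)$ converges to $\min(S^*\nu,j)$ in $L^2(Q)$. We test with the sign of $h-k_m$ and let first $n$ and then $j$ tend to infinity. This gives

$$\int(S^*\nu)|h-k_m|\le C/m.$$

Thus $z$ is defined $\nu$-a.e. and $\|z-w_m\|_{L^1(\nu)}\le C/m$. Consequently $w_m\to z$ in $L^2(\nu)$.

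For fixed $m$, both assertions hold with $z_{n,m},w_m$ in place of $z_n,z$. Since $|\tau|\le C\nu$, estimate (4.7) allows us to let $m\to\infty$. □

### 4.2. Second-order conditions

In this subsection and the next, $\bar u$ is a stationary point of $(P_{\bar\lambda})$ satisfying Assumption 3.3. Its set of multipliers is denoted by $\Lambda$.

Let $\mu\in\Lambda$, with associated $p,g,\omega$. If $\int\omega h^2<\infty$, then (2.3) and (4.1) show that $z_h$ is square integrable with respect to both $\omega\,dxdt$ and $|\hat\mu|$. The Hessian of the Lagrangian,

$$q_\mu(h)=\int\big(L_{uu}h^2+2L_{yu}hz_h+(L_{yy}-p\,d_{yy})z_h^2\big),$$

with derivatives taken at $(\bar y,\bar u)$, is therefore well defined for such $h$.

**Definition 4.3.** *The subspace $V(\mu)$ consists of all $h\in L^2(Q)$ with $\int\omega h^2<\infty$ and*

$$\begin{aligned}&gh=0\ \text{ a.e.}\quad\text{and}\quad z_h=0\ \ |\hat\mu|\text{-a.e.}&&\text{if }\bar\lambda=0,\\ &gh\,dxdt=z_h\,\hat\mu\ \text{ as measures on }\bar Q&&\text{if }\bar\lambda>0.\end{aligned}$$

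*The tangent cone $\mathcal T$ consists of all weak $L^2$-limits of $(v_n-\bar u)/t_n$ with $v_n\in U^{\bar\lambda}_{feas}$ and $0<t_n\to0$. The critical cone is $V(\mu)\cap\mathcal T$. We consider the conditions*

$$q_\mu(h)>0\quad\text{for all }\mu\in\Lambda\text{ and }0\ne h\in V(\mu)\cap\mathcal T,\tag{SSC}$$

$$q_\mu(h)>0\quad\text{for all }\mu\in\Lambda\text{ and }0\ne h\in V(\mu).\tag{SSSC}$$

**Remark 4.4.** In the definition of $\mathcal T$, (2.4) gives $(Gv_n-\bar y)/t_n\to z_h$ in $L^2(Q)$, and uniformly if $N=1$. Hence $h$ and $\bar\lambda h+z_h$ obey the usual sign conditions on the active sets. It is enough to check (SSC) for the elements of $V(\mu)$ with these signs.

If $\bar\lambda>0$ and $\mu\in L^1(Q)$, the equation defining $V(\mu)$ reads $\eta h+\mu(\bar\lambda h+z_h)=0$. When $\eta\mu=0$ or $h\in\mathcal T$, it is equivalent to the familiar conditions $\eta h=0$ and $\mu(\bar\lambda h+z_h)=0$.

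Both uniqueness theorems follow from the next lemma.

**Lemma 4.5.** *Let $\lambda_n\to\bar\lambda$. Let $u_n$ be stationary and $v_n\ne u_n$ be feasible for $(P_{\lambda_n})$, and put $t_n=\|v_n-u_n\|$. Assume that $Gu_n$ and $Gv_n$ converge uniformly to $\bar y$ and that*

$$f(v_n)\le f(u_n)+t_n^2/n .\tag{4.8}$$

*Then $t_n\to0$. Moreover, a subsequence of $h_n=(v_n-u_n)/t_n$ converges weakly in $L^2(Q)$ to some $h\ne0$, and there is $\mu\in\Lambda$ with $h\in V(\mu)$ and $q_\mu(h)\le0$.*

*Proof.* Choose multipliers $\mu_n$ for $u_n$. The quantities of Lemmas 3.2 and 4.1 carry the index $n$, and $D_n$ stands for $D(v_n)$.

(i) *Convergence.* From (3.2), (4.8), $D_n\ge0$ and Lemma 3.4(iii),

$$(\beta_0/2-1/n)\,t_n^2\le C\|\zeta_n\|_\infty\to0 .$$

We pass to a subsequence for which Lemma 3.5 provides $\mu\in\Lambda$, $h_n\rightharpoonup h$, and the Radon measures $\nu_n$ induced by $\omega_n+|\mu_n|$ converge weakly-*.

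Both $u_n$ and $v_n$ tend to $\bar u$ in $L^2(Q)$. Hence $a_n^{uu},a_n^{yu},a_n^{yy}$ are uniformly bounded and converge in $L^2(Q)$ to the corresponding derivatives of $L$ at $(\bar y,\bar u)$. Also, $a_n^d\to d_{yy}(\bar y)$ and $\tilde c_n\to\bar c$ uniformly. In particular, $z_n=\zeta_n/t_n=S_{\tilde c_n}h_n$ converges to $z_h$ in $L^2(Q)$.

(ii) *A weighted bound.* By (3.2) and (4.8),

$$D_n/t_n^2\le C+C\int\omega_nz_n^2.$$

By (4.6), $z_n^2\le Cm^{-2/r}S(h_n^2)+Cm^2$. Lemma 4.1 now gives

$$\int\omega_nz_n^2\le Cm^{-2/r}\int\omega_nh_n^2+Cm^2\le Cm^{-2/r}(1+D_n/t_n^2)+Cm^2 .$$

Fixing $m$ large, we obtain $D_n\le Ct_n^2$. Therefore

$$\int\omega_nh_n^2\le C,\qquad\langle|\eta_n|,|h_n|\rangle+\langle|\mu_n|,|\lambda_nh_n+z_n|\rangle=D_n/t_n\to0 .\tag{4.9}$$

By (4.1), Lemma 4.2 applies to $\nu_n$ and $h_n$.

(iii) *The limit belongs to $V(\mu)$.* Since $g_n\to g$ in $L^1(Q)$, we have $\sqrt{\omega_n}\to\sqrt\omega$ and $g_n/\sqrt{\omega_n}\to g/\sqrt\omega$ in $L^2(Q)$. With (4.9), it follows that $\sqrt{\omega_n}h_n\rightharpoonup\sqrt\omega h$ in $L^2(Q)$. Thus $\int\omega h^2<\infty$ and $g_nh_n\rightharpoonup gh$ in $L^1(Q)$.

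For $\phi\in C(\bar Q)$, (3.1) and (4.9) yield

$$\int\phi g_nh_n-\langle\mu_n,\phi z_n\rangle=-\langle\eta_n,\phi h_n\rangle-\langle\mu_n,\phi(\lambda_nh_n+z_n)\rangle\to0 .$$

Lemma 4.2 with $\tau_n=\phi\hat\mu_n$ shows that $gh\,dxdt=z_h\hat\mu$. This is the required relation if $\bar\lambda>0$.

If $\bar\lambda=0$, we also use $|g_n|\le|\eta_n|+\lambda_n|\mu_n|$ and $|h_n|\le\min(|h_n|,m)+h_n^2/m$. They give

$$\int|g_nh_n|\le\langle|\eta_n|,|h_n|\rangle+Cm\lambda_n+C/m\qquad\text{for every }m.$$

Hence $gh=0$, and then $z_h\hat\mu=0$.

(iv) *The sign of $q_\mu(h)$.* Lemma 4.2 with $\tau_n=p_na_n^d\,dxdt$ gives

$$\int p_na_n^dz_n^2\to\int p\,d_{yy}z_h^2.$$

The terms containing $a_n^{yu}$ and $a_n^{yy}$ converge by (i). Writing $h_n=h+(h_n-h)$ and using $\|h_n\|=1$, we obtain

$$\liminf_{n\to\infty}\int a_n^{uu}h_n^2\ge\int L_{uu}h^2+\beta_0(1-\|h\|^2).$$

Divide (3.2) by $t_n^2$, drop $D_n\geq0$, and use (4.8). The result is

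$$q_\mu(h)+\beta_0(1-\|h\|^2)\le0.$$

Since $\|h\|\le1$, this implies $q_\mu(h)\le0$ and $h\ne0$. □

### 4.3. The uniqueness theorems

**Theorem 4.6.** *Let $N\ge1$ and $\bar\lambda\ge0$. Let $\bar u$ be a stationary point of $(P_{\bar\lambda})$, and let Assumptions 2.1 and 3.3 and (SSC) hold. Then there are $\delta,\kappa>0$ such that*

$$f(v)\ge f(\bar u)+\kappa\|v-\bar u\|^2\qquad\text{for all }v\in U^{\bar\lambda}_{feas}\cap\mathcal U_\delta ,\tag{4.10}$$

*and $\bar u$ is the only stationary point, and the only local solution, of $(P_{\bar\lambda})$ in $\mathcal U_\delta$.*

*Proof.* If (4.10) fails for every choice $\delta=\kappa=1/n$, apply Lemma 4.5 with $\lambda_n=\bar\lambda$ and $u_n=\bar u$. The resulting $h$ lies in $\mathcal T$, which contradicts (SSC).

Suppose next that there are stationary points $u_n\ne\bar u$ with $Gu_n\to\bar y$ uniformly. By (4.10), $f(\bar u)\le f(u_n)$ for large $n$. Lemma 4.5 then applies with $v_n=\bar u$. Now $-h\in V(\mu)\cap\mathcal T$ and $q_\mu(-h)\le0$, which again contradicts (SSC). Finally, local solutions near $\bar u$ are stationary by Lemma 3.4(ii). □

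**Theorem 4.7.** *Let $N\ge1$ and $\bar\lambda\ge0$. Let $\bar u$ be a stationary point of $(P_{\bar\lambda})$, and let Assumptions 2.1 and 3.3 and (SSSC) hold. Then there are $\delta,\varepsilon,\kappa,C>0$ such that the following holds for all $\lambda,\lambda'\ge0$ within distance $\varepsilon$ of $\bar\lambda$.*

(i) *$(P_\lambda)$ has exactly one stationary point $u_\lambda$ in $\mathcal U_\delta$. It is the only local solution there, and $u_{\bar\lambda}=\bar u$.*

(ii) *$f(v)\ge f(u_\lambda)+\kappa\|v-u_\lambda\|^2$ for all $v\in U^\lambda_{feas}\cap\mathcal U_\delta$.*

(iii) *$\|u_\lambda-u_{\lambda'}\|\le C|\lambda-\lambda'|^{1/2}$.*

(iv) *If $\bar u$ is the unique global solution of $(P_{\bar\lambda})$, then $u_\lambda$ is the unique global solution of $(P_\lambda)$.*

*Proof.* By Lemma 4.5 and (SSSC), there are $\kappa>0$ and $0<\delta\le\delta_0$ such that

$$f(v)\ge f(u)+\kappa\|v-u\|^2\tag{4.11}$$

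whenever $|\lambda-\bar\lambda|\le\delta$, $u,v\in U^\lambda_{feas}\cap\mathcal U_\delta$, and $u$ is stationary. If $v$ is stationary as well, we exchange $u$ and $v$ and add the two inequalities. This gives $u=v$.

For $\lambda$ near $\bar\lambda$, Lemma 3.4(iv) shows that the weakly compact set $U^\lambda_{feas}\cap\mathcal U_\delta$ is not empty. It also shows that minimizers $u_\lambda$ of $f$ on this set satisfy

$$\limsup_{\lambda\to\bar\lambda}f(u_\lambda)\le f(\bar u).$$

Every weak limit point of $u_\lambda$ belongs to $U^{\bar\lambda}_{feas}\cap\mathcal U_\delta$ and has cost at most $f(\bar u)$. By (4.11) it equals $\bar u$. Hence $u_\lambda\in\mathcal U_{\delta/2}$ if $\varepsilon$ is small. Then $u_\lambda$ is a local solution, and it is stationary by Lemma 3.4(ii). This proves (i) and (ii).

Under the hypothesis of (iv), the same limit argument places all global solutions of $(P_\lambda)$ in $\mathcal U_\delta$ for small $\varepsilon$. They therefore equal $u_\lambda$.

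For (iii), assume without loss of generality that $f(u_\lambda)\le f(u_{\lambda'})$. If $\varepsilon$ is small, Lemma 3.4(iv) provides $v\in U^{\lambda'}_{feas}\cap\mathcal U_\delta$ with $\|v-u_\lambda\|_\infty\le C|\lambda-\lambda'|$. By (ii),

$$\kappa\|v-u_{\lambda'}\|^2\le f(v)-f(u_{\lambda'})\le f(v)-f(u_\lambda)\le C|\lambda-\lambda'| .$$

The triangle inequality gives (iii). □

### 4.4. The case of separated active sets

The separation condition of [16] requires that, for some $\sigma>0$, the sets

$$\begin{aligned}M_1&=\{\bar u\le u_a+\sigma\},& M_2&=\{\bar u\ge u_b-\sigma\},\\ M_3&=\{\bar\lambda\bar u+\bar y\le y_a+\sigma\},& M_4&=\{\bar\lambda\bar u+\bar y\ge y_b-\sigma\}\end{aligned}$$

be pairwise disjoint.

**Theorem 4.8.** *Let $\bar\lambda>0$, and let the stationary point $\bar u$ satisfy the separation condition. Then Assumption 3.3 holds, and the multiplier is unique and bounded. Moreover, (SSC) is equivalent to the existence of $\kappa>0$ such that*

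$$f(v)\ge f(\bar u)+\kappa\|v-\bar u\|^2$$

*for all feasible $v$ in some $L^\infty$-neighborhood of $\bar u$. In particular, this growth condition implies the conclusions of Theorem 4.6.*

*Proof.* Put $\theta=\chi_{M_3\cup M_4}/\bar\lambda$ and $\Psi(u)=u+\theta Gu$. This map is a diffeomorphism of $L^\infty(Q)$. Its inverse is $k\mapsto k-\theta\tilde Gk$, where $\tilde G$ is the control-to-state map for the nonlinearity $d+\theta y$. By (2.1), $\Psi'(\bar u)h=h+\theta z_h$ is also an isomorphism of $L^2(Q)$.

Let $\iota=\chi_{M_2\cup M_4}-\chi_{M_1\cup M_3}$. In an $L^\infty$-neighborhood of $\bar u$, feasibility of $v$ is equivalent to

$$\iota\,(\Psi(v)-\Psi(\bar u))\le\Delta .$$

Here $\Delta\ge0$ is the slack of the respective bound on $M_1\cup M_2$, the slack divided by $\bar\lambda$ on $M_3\cup M_4$, and zero elsewhere. For small $s>0$, the control $u_0=\bar u-s\Psi'(\bar u)^{-1}\iota$ satisfies Assumption 3.3.

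By Lemma 2.3, any multiplier $\mu$ vanishes outside $M_3\cup M_4$, and $\eta$ vanishes outside $M_1\cup M_2$. Hence $\mu=-\theta g$, and (2.5) gives $p=S^*_{\bar c+\theta}(L_y-\theta L_u)$. So $p$ and $\mu$ are unique and bounded, and $q_\mu$ is continuous on $L^2(Q)$.

Theorem 4.6 shows that (SSC) implies growth. Conversely, assume growth and let $h\in V(\mu)\cap\mathcal T$. Then $k=\Psi'(\bar u)h$ satisfies $gk=0$, and $\iota k\le0$ on $\{\Delta=0\}$. Let $k_n=k$ on $\{|k|\le n\}\setminus\{0<\Delta<1/n\}$ and $k_n=0$ elsewhere. Put $h_n=\Psi'(\bar u)^{-1}k_n$. For small $s>0$, the control

$$v_s=\Psi^{-1}(\Psi(\bar u)+sk_n)=\bar u+sh_n+o(s)$$

is feasible, and $D(v_s)=s\int gk_n=0$. Letting $s\to0$ in (3.2) gives $q_\mu(h_n)\ge2\kappa\|h_n\|^2$. Since $h_n\to h$ in $L^2(Q)$, (SSC) follows. □

Assumption 5.1 of [16] says that $q_\mu$ is coercive in all directions. The hypotheses of [16, Theorem 5.18] therefore imply those of both Theorem 4.6 and Theorem 4.7.

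## 5. Two counterexamples

Let $\Omega=(-1,1)$, $T=2$, $A=-\partial_{xx}$ and $\alpha=0$. Put $Q_1=\Omega\times(0,1)$ and $Q_2=\Omega\times(1,2)$. In both examples $u_a=-1$ and $u_b=1$ on $Q_1$, the bound $y_a=-3$ is never active for $\lambda\in[0,1]$, and $\bar c=1$. Thus $z_h=S_1h$.

Let $H\subset L^2(Q)$ consist of the functions vanishing on $Q_2$. For $h\in H$, the function $z_h$ is smooth for $t\ge3/2$, and each of its derivatives is bounded there by $C\|h\|$. Write

$$\ell(h)=z_h(0,2),\qquad\partial_xz_h(0,2)=c_*\,\xi(h),\qquad\xi(h)=\int eh ,$$

where $c_*>0$, $e\in H$ and $\|e\|=1$. The function $e$ is a multiple of a derivative of the heat kernel at time lags of at least one. It is bounded and odd in $x$, so $\ell(e)=0$.

**Lemma 5.1.** *Given $\beta,\tau>0$ and $B\ge0$, there is $a\in L^\infty(Q)$, even in $x$, such that $\mathfrak q(h)=\|h\|^2+\int az_h^2$ satisfies*

$$\mathfrak q(h)\ge(1-\tau)\|h\|^2+B\ell(h)^2-\beta\xi(h)^2\quad(h\in H),\qquad\mathfrak q(e)\le1-\beta+\tau .$$

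*Proof.* For $B'>0$, consider the functional

$$\phi\mapsto B'\phi(0,2)-\tfrac12\beta c_*^{-2}\phi_{xx}(0,2).$$

Using difference quotients and local means, it can be approximated by functionals $\int a\phi$ with bounded even $a$, uniformly on bounded subsets of $C^3(\bar\Omega\times[3/2,2])$. Its value at $\phi=z_h^2$ is

$$B'\ell(h)^2-\beta\xi(h)^2-\beta c_*^{-2}\ell(h)\,\partial_{xx}z_h(0,2).$$

The claim follows from Young's inequality if $B'$ is large. □

### 5.1. Splitting of a unique solution

The first example shows that (SSSC) cannot be replaced by (SSC) in Theorem 4.7.

**Theorem 5.2.** *There are data for which $(P)$ has a unique global solution $\bar u$ satisfying Assumption 3.3 and (SSC), while $(P_\lambda)$ has at least two global solutions for each $\lambda\in(0,1]$. These converge to $\bar u$ in $L^2(Q)$ as $\lambda\to0$.*

*Proof.* If $h\in H$ and $z_h(\cdot,2)\le0$, Taylor's formula at $x=\pm s$ gives $c_*|\xi(h)|\le|\ell(h)|/s+Cs\|h\|$. Taking $s$ small, we find $B$ such that

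$$2\xi(h)^2\le B\ell(h)^2+\tfrac14\|h\|^2$$

for all these $h$. Apply Lemma 5.1 with this $B$, $\beta=2$ and $\tau=1/4$. Then $\mathfrak q(e)<0$, and for $h\in H$,

$$\mathfrak q(h)\ge\tfrac12\|h\|^2\quad\text{if }z_h(\cdot,2)\le0\text{ or if }h\text{ is even in }x.\tag{5.1}$$

Take $d=y$, $u_a=u_b=-1$ on $Q_2$, $\bar u=-\chi_{Q_2}$, and

$$L=(u-\bar u)^2+a(y-\bar y)^2,\qquad y_b=\bar y+M(2-t).$$

Here $M\ge4$ is a bound for $|\partial_tz_h|$ on $\{t\ge3/2\}$, valid for all $h\in H$ with $|h|\le1$. With $u=\bar u+h$ and $\lambda\in[0,1]$, problem $(P_\lambda)$ becomes

$$\min\mathfrak q(h),\qquad h\in H,\quad|h|\le1,\quad z_h(\cdot,2)\le\lambda .$$

For $\bar\lambda=0$, Assumption 3.3 holds with $u_0=-1$. By (5.1), $\bar u$ is the unique global solution of $(P)$. Since $q_\mu=2\mathfrak q$ for every multiplier, (SSC) holds.

For $\lambda>0$, small multiples of $e$ are feasible, so the optimal value is negative. By (5.1), no global solution is even, and reflection in $x$ produces a second one. As $\lambda\to0$, every weak limit of solutions $h_\lambda$ is feasible for $\lambda=0$ and has $\mathfrak q\le0$. It therefore vanishes. Hence $\|h_\lambda\|^2\le-\int az_{h_\lambda}^2\to0$. □

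### 5.2. Accumulation of local solutions

In finite dimensions, quadratic growth and the Mangasarian–Fromovitz condition imply that a stationary point is isolated; see Anitescu [2]. The second example shows that this fails here. It also shows that "for all $\mu\in\Lambda$" cannot be replaced by "for some $\mu\in\Lambda$" in Theorem 4.6.

**Theorem 5.3.** *There are data such that, for every $\bar\lambda\in[0,1]$, the control $\bar u=0$ has the following properties.*

(i) *It satisfies Assumption 3.3 and a quadratic growth condition in an $L^2$-neighborhood.*

(ii) *It has a multiplier $\mu$ for which $q_\mu$ is coercive on all of $L^2(Q)$.*

(iii) *It is the limit in $L^\infty(Q)$ of local solutions $u_j\ne0$ of $(P_{\bar\lambda})$.*

*Proof.* (a) *Auxiliary functions.* Choose $t_0\in(3/2,2)$ and $x_0\in(0,1)$ so that the smooth function $z_e/x$ is positive on $[-x_0,x_0]\times[t_0,2]$. Put $k(t)=\partial_xz_e(0,t)$.

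Let $\gamma\ne0$ be a Gevrey function of order $3/2$ with compact support in $(t_0,2)$. We use Tikhonov's classical series

$$\Pi(x,t)=\exp(t)\sum_{n\ge0}(-1)^n\gamma^{(n)}(t)\frac{(1-|x|)^{2n}}{(2n)!}.$$

It solves $-\Pi_t-\Pi_{xx}+\Pi=0$ for $x\ne0$, satisfies the Neumann condition, and vanishes on $Q_1$ and near $t=2$. With $m(t)=-2\Pi_x(0+,t)$, integration by parts gives

$$\int_0^2m(t)z_h(0,t)\,dt=\int\Pi h\qquad(h\in L^2(Q)).\tag{5.2}$$

In particular $m\ne0$. After changing the sign of $\gamma$ if necessary, choose $0\le\vartheta\in C_c^\infty(\{m<0\})$ with $\int_0^2m^-\vartheta\,dt=1$.

Let $\Xi$ be the product of $\vartheta+\frac12x^2(\vartheta'+\vartheta)$ with a cutoff function in $C_c^\infty(-x_0,x_0)$ that equals one near zero. Near $x=0$, the function $\Xi_t-\Xi_{xx}+\Xi$ is $x^2$ times a smooth function. Hence

$$b=(\Xi_t-\Xi_{xx}+\Xi)/z_e^2,$$

extended by zero, is smooth and compactly supported. By construction and (5.2),

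$$S_1(bz_e^2)=\Xi,\qquad\int\Pi bz_e^2=-1 .\tag{5.3}$$

Let $\varphi$ be the piecewise affine interpolant of $x^2/4$ at the nodes $\pm4^j$, $j\in\mathbb Z$, with $\varphi(0)=0$. Put $\psi(s)=\max_x(sx-\varphi(x))$. Since $\varphi(x)\ge x^2/4$, maximizers satisfy $|x|\le4|s|$. Therefore

$$|\psi(s)-\psi(s')|\le4\max(|s|,|s'|)\,|s-s'|.$$

For $s_j=4^{-j}/2$ and $s_j'=\frac58s_j\in(s_{j+1},s_j)$, evaluation at the nodes gives

$$\psi(s_j)=s_j^2,\qquad\psi(s_j')=\tfrac{16}{25}(s_j')^2 .\tag{5.4}$$

(b) *The data.* Let $\varepsilon\in(0,1)$ be small, to be fixed in (c), and let $\tau=\varepsilon/1000$. Take $a$ from Lemma 5.1 with $\beta=1-2\tau$ and $B=0$. With $h^\perp=h-\xi(h)e$ we have

$$\mathfrak q(h)\ge\tfrac12\|h^\perp\|^2+\tau\xi(h)^2\quad(h\in H),\qquad\mathfrak q(e)\le3\tau .\tag{5.5}$$

Set $u_a=u_b=0$ on $Q_2$, $d=y+\frac34\varepsilon b\sin^2y$, and

$$y_b(x,t)=\min\Big\{|x|,\ \varepsilon\vartheta(t)\,\varphi\Big(\frac{x\,k(t)}{\varepsilon\vartheta(t)}\Big)\Big\}+4(t_0-t)^+ ,$$

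where the second entry of the minimum is $+\infty$ if $\vartheta(t)=0$. The function $y_b$ is continuous and nonnegative, and $d_y\ge0$ for small $\varepsilon$.

On $Q_1$ we have $y_b\ge2$ and $|Gu|\le1$, and on $Q_2$ we have $u=0$. So the feasible set is the same for all $\bar\lambda\in[0,1]$. Assumption 3.3 holds with $u_0=-\chi_{Q_1}$.

The function $p_*=S_1^*(\delta_{x=0}\otimes m^+dt)$ is bounded by Theorem 2.2(iii). Define

$$L=\varrho u^2+ay^2-p_*\big(u-\tfrac34\varepsilon b\sin^2y\big),$$

where $\varrho=1$ on $Q_1$ and $\varrho$ is a large constant on $Q_2$. For admissible $u$ and $y=Gu$,

$$f(u)=\|u\|^2+\int ay^2-\int_0^2m^+y(0,t)\,dt .\tag{5.6}$$

Let $\mu$ be a positive extension of $\delta_{x=0}\otimes m^+dt$ to $L^\infty(Q)$. It satisfies $\langle\mu,y_b\rangle=0$ and vanishes on $Q_1$. It is therefore a multiplier at $\bar u=0$, with $p=p_*$ and $g=0$. Its Hessian is

$$q_\mu(h)=2\int(\varrho h^2+az_h^2).$$

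By (5.5) and Young's inequality, this form is coercive on $L^2(Q)$ if $\varrho$ is large enough on $Q_2$. This proves (ii).

From now on, $O$-terms may depend on $\varepsilon$. Since $N=1$, we have, uniformly in $Q$,

$$Gu=z_u-\tfrac34\varepsilon S_1(bz_u^2)+O(\|u\|^3).\tag{5.7}$$

Feasible states satisfy $y(0,t)\le0$ for $t\ge t_0$. Hence (5.5)–(5.7) give $f(u)\ge\frac\tau2\|u\|^2$ for feasible $u$ of small norm. As $f(0)=0$, this proves (i).

(c) *A lower bound on the slices $\xi(u)=s_j$.* Let $u$ be feasible and of small norm, and write $\xi=\xi(u)$. For $t\ge t_0$ put

$$s(t)=\partial_xz_u(0,t)/k(t),\qquad\text{so that}\qquad |s(t)-\xi|\le C\|u^\perp\|.$$

Let $x'$ be a maximizer in the definition of $\psi(s(t))$. We evaluate the state constraint at $x=\varepsilon\vartheta(t)x'/k(t)=O(\|u\|)$. By (5.7) and Taylor's formula,

$$-y(0,t)\ge\varepsilon\vartheta(t)\psi(s(t))+O(\|u\|^3).$$

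Since $m^+=m^-+m$ and $\Pi u=0$, relations (5.2) and (5.3) give

$$\begin{aligned}-\int_0^2m^+y(0,t)\,dt&=-\int_0^2m^-y(0,t)\,dt+\tfrac34\varepsilon\int\Pi b\sin^2y\\ &\ge\varepsilon\big(\psi(\xi)-\tfrac34\xi^2-C_0\|u\|\|u^\perp\|\big)+O(\|u\|^3),\end{aligned}$$

with $C_0$ independent of $\varepsilon$. Fix $\varepsilon$ so small that $d_y\geq0$ and $\varepsilon(4C_0^2+\frac14)\le\frac12$. We use

$$C_0\|u\|\|u^\perp\|\le\tfrac1{16}\|u\|^2+4C_0^2\|u^\perp\|^2.$$

If $\xi=s_j$, then (5.4)–(5.6) yield $f(u)\ge\frac3{16}\varepsilon\|u\|^2+O(\|u\|^3)$. Hence there is $r_0>0$, within the radius of quadratic growth, such that for all $j$,

$$f(u)\ge\tfrac18\varepsilon s_j^2\quad\text{if }u\text{ is feasible},\ \|u\|\le r_0,\ \xi(u)=s_j .\tag{5.8}$$

(d) *Cheaper controls between the slices.* Let $s=s_j'$ and $v_j=se-s^{5/2}\chi_{Q_1}$. Then $\xi(v_j)=s$, and by (5.3) and (5.7),

$$Gv_j=W-s^{5/2}S_1\chi_{Q_1}+O(s^3),\qquad W=sz_e-\tfrac34\varepsilon s^2\Xi .$$

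The function $S_1\chi_{Q_1}$ has a positive lower bound on $Q_2$. Thus $v_j$ is feasible for large $j$ once we know that $W\le y_b+O(s^3)$ on $Q_2$.

For $t\le3/2$ this is clear, since $y_b\ge4(t_0-3/2)$. For $t\ge3/2$,

$$W=skx-\tfrac34\varepsilon s^2\vartheta+O(sx^2)\le Cs|x| .$$

This settles the points where $y_b\ge|x|$. At the remaining points, $y_b=\varepsilon\vartheta\varphi(xk/(\varepsilon\vartheta))$. With some $c_2>0$ we then have both

$$y_b\ge c_2x^2\qquad\text{and}\qquad y_b\ge skx-\varepsilon\vartheta\psi(s)\ge skx-\tfrac34\varepsilon s^2\vartheta ,$$

the last step by (5.4). The first bound covers $|x|\ge Cs/c_2$, and the second covers the other values of $x$. So $v_j$ is feasible.

Because $m^+\vartheta=0$ and $z_e(0,t)=0$, (5.5) and (5.6) give, for large $j$,

$$f(v_j)\le3\tau s^2+o(s^2)\le64\tau s_{j+1}^2<\tfrac18\varepsilon s_{j+1}^2 .\tag{5.9}$$

(e) *Conclusion.* Let $u_j$ minimize $f$ on the weakly compact set of feasible $u$ with $\|u\|\le r_0$ and $s_{j+1}\le\xi(u)\le s_j$. By (5.8) and (5.9), $s_{j+1}<\xi(u_j)<s_j$. By quadratic growth, $\|u_j\|\to0$. For large $j$, none of the added restrictions is active, so $u_j\ne0$ is a local solution.

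To prove uniform convergence, regard $u_j$ as a local solution of $(P_0)$. By Lemma 3.4 it has a multiplier $\mu_j$, bounded independently of $j$. For large $j$, this multiplier vanishes on $\{t<3/2\}$. On $Q_1$, the control $u_j$ is the pointwise projection of $(p_*-p_j)/2$ onto $[-1,1]$.

The part of $p_j$ generated by $L_y$ tends to zero uniformly. The part generated by $\mu_j$ is bounded in $L^1(Q)$ and solves $-p_t-p_{xx}+p=0$ with the Neumann condition for $t<3/2$. It is therefore bounded and equicontinuous on $\bar Q_1$. Hence $\{u_j\}$ is relatively compact in $L^\infty(Q)$, and (iii) follows. □

**Remark 5.4.** The Slater condition in [16] also requires $u_0$ to be an interior point of $U_{ad}$. Theorem 5.3 remains true with this requirement. Allow $0\le u\le1$ on $Q_2$, and add $K\chi_{Q_2}u$ to $L$. Replacing $u$ by $\chi_{Q_1}u$ preserves feasibility, since $G$ is monotone. For large $K$ it lowers the cost by at least $\int_{Q_2}u$, since the former cost is Lipschitz in $L^1(Q)$. Thus (i)–(iii) persist, with $u_0=-\frac12\chi_{Q_1}+s\chi_{Q_2}$ for small $s>0$.

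The multiplier in Theorem 5.3(ii) is concentrated on a line. The example does not decide whether coercivity for one *bounded* multiplier would suffice without separation.
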